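# Version spaces in output-quasi-polynomial time over lattices with small Carathéodory numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-directional iterative deepening algorithm for listing the $\mathcal G$-set of a version space is presented. The concept language is a finite lattice whose $n$ irreducible elements are given, and the data are examples and positive upperbounds. Let $N$ be the number of negative examples plus $|\mathcal G|$, and let $d$ be the larger of the Carathéodory numbers of the lattice and its dual. The algorithm takes $n^{O(d\log^5N)}$ lattice operations and stores $O(d\log^5N)$ descriptions besides its input. It is therefore output-quasi-polynomial whenever $d$ is polylogarithmic. This covers all modular lattices, all sublattices of products of explicitly given lattices, and the finite members of every finitely generated lattice variety. The proof extends the Fredman–Khachiyan frequency lemma, with a polylogarithmic bound, to arbitrary lattices. Bounding just one of the two Carathéodory numbers leaves the problem NP-hard. Under the Exponential Time Hypothesis, the exponential dependence on $d$ cannot be removed.

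*Keywords:* Concept learning; Version spaces; Lattice dualization; Iterative deepening

## 1. Introduction

A version space is represented by its set $\mathcal S$ of maximally specific elements and its set $\mathcal G$ of maximally general elements [15, 16]. The Iterative Versionspace algorithm (ITVS) of Sablon, De Raedt and Bruynooghe [18] computes these sets through generic operations on the concept language, in space linear in the number of examples. Its time bound, however, depends on the size of a search tree, which can be exponential even when $\mathcal S$ and $\mathcal G$ are small.

This leaves a basic question. For which languages can a generic algorithm with little memory compute a small version space quickly?

For conjunctions of Boolean attributes, computing $\mathcal G$ is hypergraph dualization, which takes time quasi-polynomial in the input and output [8]. For general lattices given by their irreducible elements, the problem is NP-hard [1]. The known algorithms between these extremes rely on distributivity or on a particular product structure [5, 6].

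We give one algorithm that is correct on every finite lattice, and bound its cost by two numbers. The first counts how many descriptions may be needed for their generalization to cover a given irreducible description. The second is the dual number for specialization. There are three main results.

1. Every dual pair of families in an arbitrary lattice has a witness of inverse polylogarithmic frequency (Theorem 7).
2. If both numbers are polylogarithmic and the irreducible elements are given, the $\mathcal G$-set of examples and positive upperbounds can be listed in output-quasi-polynomial time. Only polylogarithmically many descriptions are stored (Theorem 9). Corollary 10 treats negative upperbounds.
3. If only one of the numbers is bounded, even by 3, the problem is NP-hard (Theorem 12).

Sections 2 and 3 give the definitions and earlier work. Section 4 describes the algorithm, and Section 5 traces it on a small taxonomy. Section 6 contains the analysis. Section 7 identifies languages to which it applies and proves the lower bounds.

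## 2. Terminology

The language $\mathcal L$ is a finite lattice with at least two elements. We write $x\le y$ if $x$ is equal to or more specific than $y$. The operations `lub` and `glb` of [18] are written $\vee$ and $\wedge$. The empty join is $\bot$ and the empty meet is $\top$. An interval is a set $[s,g]=\{x\mid s\le x\le g\}$. Logarithms are to base 2.

**Definition 1.** An element is *join-irreducible* if it is not the join of the elements strictly below it. *Meet-irreducible* elements are defined dually. The two sets are denoted by $J$ and $M$, and $n=|J|+|M|$.

Every element is the join of the members of $J$ below it and the meet of the members of $M$ above it. We assume that $J$ and $M$ are given as lists, and count applications of $\vee$, $\wedge$ and $\le$. If $\mathcal L$ is given by the table of $\le$ on $J\times M$, each operation takes time polynomial in $n$. The lattice itself may be exponentially larger than $n$.

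**Definition 2.** The *Carathéodory number* $\kappa_\vee$ is the least $k$ with the following property: whenever $j\in J$, $Y\subseteq\mathcal L$ and $j\le\bigvee Y$, some $Y'\subseteq Y$ with $|Y'|\le k$ satisfies $j\le\bigvee Y'$. The number $\kappa_\wedge$ is defined dually, using $m\in M$ and $\bigwedge Y\le m$. We put $d=\max(\kappa_\vee,\kappa_\wedge)$.

There are four kinds of information about a target concept [15, 18]. A description $x$ is consistent with

- a positive lowerbound (positive example) $i$ if $i\le x$;
- a negative lowerbound (negative example) $i$ if $i\not\le x$;
- a positive upperbound $i$ if $x\le i$;
- a negative upperbound $i$ if $x\not\le i$.

The sets $\mathcal S$ and $\mathcal G$ consist of the minimal and the maximal descriptions consistent with all bounds.

Except in Corollary 10, we assume that there are no negative upperbounds. Let $p$ be the join of the positive examples, $q$ the meet of the positive upperbounds, and $A$ the set of negative examples. We assume $p\le q$, since otherwise the version space is empty.

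**Definition 3.** An element $x$ is *admissible* if $a\not\le x$ for all $a\in A$.

Thus $\mathcal G$ is the set of maximal admissible elements of $[p,q]$, and $\mathcal S$ is $\{p\}$ or empty. We put
$$N=\max(2,|A|+|\mathcal G|),\qquad \ell=\lceil\log N\rceil+2 .$$

**Definition 4.** Two nonempty finite families $\mathcal A,\mathcal B$ in a lattice $K$, possibly with repetitions, form a *dual pair* if

1. $a\not\le b$ for all $a\in\mathcal A$ and $b\in\mathcal B$, and
2. every $x\in K$ satisfies $a\le x$ for some $a\in\mathcal A$, or $x\le b$ for some $b\in\mathcal B$.

**Definition 5.** A system of *witnesses* for a dual pair assigns to each $(a,b)\in\mathcal A\times\mathcal B$ elements $j_{ab},m_{ab}\in K$ such that
$$j_{ab}\le a,\quad j_{ab}\not\le b,\qquad b\le m_{ab},\quad a\not\le m_{ab}.$$
The *frequency* of $j_{ab}$ is the fraction of $b'\in\mathcal B$ with $j_{ab}\not\le b'$. The frequency of $m_{ab}$ is the fraction of $a'\in\mathcal A$ with $a'\not\le m_{ab}$.

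## 3. Motivation and related work

Candidate Elimination [16] and ITVS process the examples one at a time. On a Boolean lattice, Candidate Elimination is the sequential method for minimal transversals. Takata [19] showed that its intermediate sets can be superpolynomially larger than its input and output under every order of the examples. Our algorithm instead considers all examples together.

Fredman and Khachiyan [8] gave the first quasi-polynomial algorithms for Boolean lattices, and Tamaki [20] obtained polynomial space. The exponent for Boolean duality testing has recently been lowered to $O(\sqrt{\log N/\log\log N})$ [7]. Under the Exponential Time Hypothesis (ETH), output-polynomial time is impossible already in the Boolean case [11].

Elbassioni obtained quasi-polynomial algorithms for several kinds of products, including products of lattices of bounded width [5], and for distributive lattices [6]. Products of arbitrary explicit lattices are posed as an open problem in [1, 5]. Hardness is known for general lattices given by irreducible elements [1], or by implications with premises of size two [3]. In the Boolean and distributive cases, and for products of bounded width, the earlier time bounds are better than ours. Our gain is in the range of languages.

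The closest use of the Carathéodory number is by Nourine and Vilmin [17]. They obtain an incremental-polynomial algorithm when $\kappa_\vee$ is constant and every negative example is a join of two join-irreducibles. For such examples they also obtain a quasi-polynomial algorithm on atomistic modular lattices. We allow arbitrary negative examples, for which bounding $\kappa_\vee$ alone is insufficient.

The main obstacle is the frequency lemma of [8], which finds a variable of frequency $\Omega(1/\log N)$ in every Boolean dual pair. Its proof chooses a random set with independent coordinates, and a general lattice has no such coordinates. Even for distributive lattices, the estimate of [1] is $\Omega(1/(\rho^2\log N))$, where $\rho$ is the largest number of join-irreducibles comparable with a given one. The algorithm of [6] avoids this estimate by using other decompositions. Theorem 7 gives a bound with no dependence on the lattice.

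Several ideas are borrowed. The product of two family sizes is the progress measure of [8]. Collecting the elements that lie below most known solutions is related to the majority construction of Boros and Makino [2]. Trying all branches with a reduced budget resembles the rank-bounded search of Ehrenfeucht and Haussler [4], and the outer loop is iterative deepening [12]. The random tree in Theorem 7 is an amplification argument in the style of Valiant [21].

## 4. Iterative deepening on intervals

The procedure `explore` searches an interval $[s,g]$ with a depth budget $t$. A call *succeeds* if it returns true and *fails* otherwise.

**Algorithm 1: Searching an interval**

```
procedure explore(s, g: concept; t: integer) returns boolean
    if g is admissible then report g; return true
    if s is not admissible then return true
    if t = 0 then return false
    g' := s
    for each j ∈ J with j ≤ g do
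(a)     if not explore(s ∨ j, g, t−1) then g' := g' ∨ j
    s' := g'
    for each m ∈ M with s ≤ m do
(b)     if not explore(s, g' ∧ m, t−1) then s' := s' ∧ m
(c) return explore(s', g', t−1)
endproc
```

Step (a) tries the elementary generalizations of $s$. Those whose search fails are joined to form a new upper end $g'$. Step (b) tries the elementary specializations of $g'$ and forms a new lower end $s'$. We have $s\le s'\le g'\le g$, and every recursive call is on a nonempty subinterval of $[s,g]$.

**Algorithm 2: Listing $\mathcal G$**

```
procedure boundary(p, q: concept)
    t := 0
    while not explore(p, q, t) do t := t + 1     (reports ignored)
    run explore(p, q, t) again, and for each reported g do
        if g is maximal and this is its first report then output g
endproc
```

A reported $g$ belongs to $\mathcal G$ exactly when $g\vee j$ is inadmissible for every $j\in J$ with $j\le q$ and $j\not\le g$. This is the maximality test.

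Repeated reports are detected without storing the output. A call is identified by the sequence of at most $t$ branch numbers leading to it. When $g$ is reported, we run a second copy of the search until it first reports $g$, and compare the two sequences.

Neither procedure needs to know $d$ or $N$.

**Lemma 6.** *Let $p\le s\le g\le q$.*

1. *If `explore`$(s,g,t)$ succeeds, then every element of $\mathcal G\cap[s,g]$ is reported during the call.*
2. *The call succeeds if at most $t$ negative examples lie below $g$.*

*Proof.* Both parts are by induction on $t$.

For the first, let $x\in\mathcal G\cap[s,g]$. Then $s$ is admissible. If $g$ is admissible, then $x=g$ is reported. Otherwise the recursive calls are made.

If the call (a) succeeds for some $j\le x$, it reports $x$. If none of these calls succeeds, every join-irreducible below $x$ is joined into $g'$, so $x\le g'$. If now the call (b) succeeds for some $m\ge x$, it reports $x$. If none succeeds, then $s'\le x$, and the successful call (c) reports $x$.

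For the second part, we may assume that $s$ is admissible and $g$ is not, so $t\ge1$. If $g'$ is admissible, (c) succeeds. Otherwise choose $a\in A$ with $a\le g'$. Whenever $a\not\le m$, at most $t-1$ negative examples lie below $g'\wedge m$, so the call (b) succeeds. Hence $a\le s'$, and (c) succeeds. ∎

Algorithm 2 is therefore correct on every finite lattice, and it stops with $t\le|A|$. Like ITVS, it never stores more than linearly many descriptions.

## 5. Example

Take the taxonomy with three colours *red*, *yellow* and *blue* directly above $\bot$, a class *warm* $=$ *red* $\vee$ *yellow*, and $\top$ above *warm* and *blue*. Then $J$ consists of the three colours, $M$ consists of the colours and *warm*, and $d=2$. Let *yellow* be a negative example, with no other bounds.

The search of $[\bot,\top]$ fails for $t=0$. For $t=1$ it makes the following calls.

| Step | Interval | Result |
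|---|---|---|
| (a) | $[\textit{red},\top]$ | fails |
| (a) | $[\textit{yellow},\top]$ | succeeds |
| (a) | $[\textit{blue},\top]$ | fails, so $g'=\textit{red}\vee\textit{blue}=\top$ |
| (b) | $[\bot,\textit{red}]$ | reports *red* |
| (b) | $[\bot,\textit{blue}]$ | reports *blue* |
| (b) | $[\bot,\textit{yellow}]$ | fails |
| (b) | $[\bot,\textit{warm}]$ | fails, so $s'=\textit{yellow}$ |
| (c) | $[\textit{yellow},\top]$ | succeeds |

Thus $\mathcal G=\{\textit{red},\textit{blue}\}$.

Here $g'$ covers *yellow* although the call for *yellow* succeeded: joining the failed branches has brought a finished branch back. The Carathéodory number controls this effect. Each join-irreducible below $g'$ is already below the join of $s$ and at most $d$ failed ones.

## 6. Complexity analysis

We begin with the frequency theorem, which makes no assumption on the lattice.

**Theorem 7.** *Let $\mathcal A,\mathcal B$ be a dual pair in any lattice, each with at most $N\ge2$ members, and let $\ell=\lceil\log N\rceil+2$. In every system of witnesses, some $j_{ab}$ has frequency greater than $1/(8\ell^2)$, or some $m_{ab}$ has frequency greater than $1/(16\ell^4)$.*

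*Proof.* Put $\eta=1/(8\ell^2)$ and $r=8\ell^4$. Suppose that all $j_{ab}$ have frequency at most $\eta$ and all $m_{ab}$ have frequency at most $1/(2r)$. We first show that $\mathcal B$ is approximately closed under a voting operation. Iterating this operation will contradict condition 1 of Definition 4.

*Step 1: the voting operation.* Let $b_1,\dots,b_\ell$ be any members of $\mathcal B$, and put $e_i=\bigwedge_{k\ne i}b_k$. We claim that there is a $b\in\mathcal B$ such that
$$a\wedge e_i\le b\quad\text{for every } i=1,\dots,\ell \tag{1}$$
holds for all but at most a fraction $\ell/r$ of the $a\in\mathcal A$.

Choose members $a_{ik}$ of $\mathcal A$ independently and uniformly, for $1\le i\le\ell$ and $1\le k\le r$. Put
$$x=\bigvee_{i=1}^{\ell}\ \bigvee_{k=1}^{r}\,(a_{ik}\wedge e_i).$$

Fix $a\in\mathcal A$. Let $E_i$ be the event that $a_{ik}\le m_{ab_i}$ for all $k$. The events $E_1,\dots,E_\ell$ are independent, and each has probability at least $1-r/(2r)=1/2$.

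If $E_i$ occurs, the terms of $x$ with first index $i$ lie below $m_{ab_i}$. So do all other terms, because $e_{i'}\le b_i\le m_{ab_i}$ for $i'\ne i$. Hence $x\le m_{ab_i}$, which implies $a\not\le x$. Therefore
$$\Pr[a\le x]\le2^{-\ell}\le\frac1{4N}.$$

Next fix a $b\in\mathcal B$ that does not satisfy the claim. Let $f_i$ be the fraction of $a\in\mathcal A$ with $a\wedge e_i\not\le b$. Then $\sum_i f_i>\ell/r$, so
$$\Pr[x\le b]=\prod_{i=1}^{\ell}(1-f_i)^r\le\exp(-\ell)\le\frac1{4N}.$$

By the union bound, some outcome $x$ is above no member of $\mathcal A$ and below no $b$ that violates the claim. By duality, this $x$ is below some member of $\mathcal B$. That member satisfies the claim.

For each tuple, fix one such member and call it $F(b_1,\dots,b_\ell)$.

*Step 2: a random tree.* Take a complete $\ell$-ary tree of height $\ell$. Label the leaves with independent uniform members of $\mathcal B$. Label each inner node by applying $F$ to the labels of its children.

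For $a\in\mathcal A$, let $\gamma_h(a)$ be the probability that (1) fails for $a$ at a given node of height $h$. Here $b$ is the label of the node and $b_1,\dots,b_\ell$ are those of its children. By Step 1, the average over $a$ of $\sum_{h=1}^{\ell}\gamma_h(a)$ is at most $\ell^2/r=\eta$. We can therefore fix an $a$ with $\gamma_h(a)\le\eta$ for all $h$.

Call every leaf *sound*. Call an inner node sound if (1) holds there for this $a$ and at most one child is unsound. Let $u_h$ be the probability that a node of height $h$ is unsound. Disjoint subtrees are independent, so
$$u_0=0,\qquad u_h\le\eta+\frac{\ell^2}{2}\,u_{h-1}^2 .$$
Since $\frac{\ell^2}{2}(2\eta)^2=\eta/4$, induction gives $u_h\le2\eta$ for all $h$. In particular, the root is sound with probability greater than $1/2$.

*Step 3: amplification.* Let $j$ be one of the witnesses $j_{ab}$, $b\in\mathcal B$, for the fixed $a$. Thus $j\le a$. Say that a node *misses* $j$ if its label is not above $j$. Let $w_h$ be the probability that a node of height $h$ is sound and misses $j$. By assumption, $w_0\le\eta$.

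If a sound inner node misses $j$, then at least two of its children miss $j$. Otherwise $j\le a\wedge e_i$ for some $i$, and (1) puts $j$ below the label. At least one of these two children is sound. Any given child misses $j$ with probability at most $w_{h-1}+u_{h-1}$. Summing over ordered pairs of distinct children gives
$$w_h\le\ell^2\,w_{h-1}\,(w_{h-1}+u_{h-1}).$$
If $w_{h-1}\le\eta$, the right side is at most $3\eta\ell^2w_{h-1}=\frac38w_{h-1}$. By induction, $w_\ell\le2^{-\ell}\le1/(4N)$.

A root with label $b$ misses $j_{ab}$. Summing over the at most $N$ witnesses $j_{ab}$, we find that the root is sound with probability at most $1/4$. This contradicts Step 2. ∎

We now apply the theorem to the interval searched at step (c).

**Theorem 8.** *The call `explore`$(p,q,t)$ succeeds for every $t\ge64\,d\,\ell^5$.*

*Proof.* For $p\le s\le g\le q$, define
$$A(g)=\{a\in A\mid a\le g\},\qquad B(s)=\{b\in\mathcal G\mid s\le b\},\qquad v(s,g)=|A(g)|\,|B(s)|.$$
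We call $v(s,g)$ the volume of the interval. It is zero exactly when $g$ is admissible or $s$ is inadmissible. Neither factor increases on passing to a subinterval.

Put $\theta=1/(32d\ell^4)$. We prove by induction on $t$ that
$$\text{if }\texttt{explore}(s,g,t)\text{ fails, then } v(s,g)\ge(1-\theta)^{-t}. \tag{2}$$

A failing call has volume at least 1, which settles $t=0$. Suppose that $t\ge1$, that the call fails, and that $v(s,g)<(1-\theta)^{-t}$. By induction, each of its failing calls at (a), (b) or (c) has volume greater than $(1-\theta)v(s,g)$. Each of the two factors therefore retains more than a fraction $1-\theta$ of its value. This has three consequences.

- If (a) fails for $j$, fewer than $\theta|B(s)|$ members $b$ of $B(s)$ have $j\not\le b$.
- If (b) fails for $m$, fewer than $\theta|A(g)|$ members $a$ of $A(g)$ have $a\not\le m$.
- Since (c) fails, the sets $A'=A(g')$ and $B'=B(s')$ satisfy $|A'|>|A(g)|/2$ and $|B'|>|B(s)|/2$.

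Let $j\in J$ satisfy $j\le g'$. By the construction of $g'$ and Definition 2, we have $j\le s\vee j_1\vee\dots\vee j_k$, where $k\le d$ and (a) failed for each $j_i$. A member of $B(s)$ that is above all the $j_i$ is above $j$. Hence
$$|\{b\in B'\mid j\not\le b\}|\le d\theta|B(s)|\le\frac{|B'|}{16\ell^4}. \tag{3}$$

Similarly, let $m\in M$ satisfy $s'\le m$. Then $g'\wedge m_1\wedge\dots\wedge m_k\le m$, where $k\le d$ and (b) failed for each $m_i$. A member of $A'$ that is below all the $m_i$ is below $m$. Hence
$$|\{a\in A'\mid a\not\le m\}|\le d\theta|A(g)|\le\frac{|A'|}{16\ell^4}. \tag{4}$$

In the lattice $K=[s',g']$, consider the families
$$(a\vee s')_{a\in A'}\qquad\text{and}\qquad(b\wedge g')_{b\in B'}.$$
They form a dual pair. Condition 1 holds because members of $\mathcal G$ are admissible. For condition 2, an inadmissible $x\in K$ lies above some $a\in A'$, hence above $a\vee s'$. An admissible $x\in K$ lies below some $b\in B'$, hence below $b\wedge g'$.

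For $a\in A'$ and $b\in B'$, use $a\not\le b$ to choose $j\in J$ and $m\in M$ with
$$j\le a,\quad j\not\le b,\qquad b\le m,\quad a\not\le m.$$
Then $j\le g'$ and $s'\le m$, so $j\vee s'$ and $m\wedge g'$ belong to $K$. For all $a^*\in A'$ and $b^*\in B'$,
$$j\vee s'\le b^*\wedge g'\iff j\le b^*,\qquad a^*\vee s'\le m\wedge g'\iff a^*\le m.$$
The elements $j\vee s'$ and $m\wedge g'$ thus form a system of witnesses in $K$. By (3) and (4), all their frequencies are at most $1/(16\ell^4)$. This contradicts Theorem 7 and proves (2).

Finally, if $t\ge64d\ell^5=2\ell/\theta$, then $(1-\theta)^{-t}\ge\exp(2\ell)>N^2\ge v(p,q)$. By (2), the call succeeds. ∎

**Theorem 9.** *Let $\mathcal L$ be a finite lattice with $J$ and $M$ given. For any set of examples and positive upperbounds, once $p$ and $q$ have been formed, Algorithm 2 lists $\mathcal G$ without repetition in*
$$n^{O(d\log^5N)}$$
*operations. Besides its read-only input, it stores $O(1+\min(|A|,\,d\log^5N))$ descriptions and indices.*

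*Proof.* By Lemma 6 and Theorem 8, the final budget satisfies $t\le\min(|A|,64d\ell^5)$. A search makes at most $(n+1)^{t+1}$ calls, each with $O(n+|A|)$ operations of its own. Each report costs one maximality test, with $O(n(|A|+1))$ operations, and one further search. The total is $(|A|+1)\,n^{O(t+1)}$, which is within the stated bound because $n\ge2$. At most two recursion stacks exist at a time, and each frame holds a constant number of descriptions and indices. ∎

The algorithm accesses $A$ only by testing admissibility. It therefore also lists the maximal elements of any downward closed set given by a membership oracle, generating its own queries. The same bounds hold, with $A$ the set of minimal non-members.

**Corollary 10.** *Let $I$ contain bounds of all four kinds. Let $\mathcal G_0$ be the $\mathcal G$-set obtained by ignoring the negative upperbounds, and put $N'=2+|I|+|\mathcal G_0|+|\mathcal S|$. Then $\mathcal S$ and $\mathcal G$ can be listed, and convergence decided, in $n^{O(d\log^5N')}$ operations with $O(d\log^5N')$ stored descriptions and indices.*

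*Proof.* Consistency with a negative upperbound is preserved by generalization. Hence $\mathcal G$ consists of the members of $\mathcal G_0$ that are consistent with the negative upperbounds.

For each $g\in\mathcal G$, run Algorithm 2 on $[p,g]$ in the dual lattice, with the negative upperbounds in the role of $A$. It lists exactly $\mathcal S\cap[p,g]$. The union of these sets is $\mathcal S$, and repetitions are removed by recomputation as before. The version space has converged exactly when $\mathcal S$ and $\mathcal G$ are the same singleton. ∎

One should not expect to replace $\mathcal G_0$ by $\mathcal G$ here. With both kinds of negative bounds, nonemptiness of a Boolean version space is the NP-complete satisfiability problem for clauses that are each all-positive or all-negative.

## 7. Concept languages

We first show that $d$ is small for many languages. In the notation of [18], $\mathtt{mgs}(\top,j)$ is the set of maximal elements not above $j$, and $\mathtt{msg}(\bot,m)$ is the set of minimal elements not below $m$.

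**Proposition 11.**

1. *$\kappa_\vee\le\max_{j\in J}|\mathtt{mgs}(\top,j)|$ and $\kappa_\wedge\le\max_{m\in M}|\mathtt{msg}(\bot,m)|$.*
2. *If $\mathcal L$ is obtained from lattices with at most $W$ elements by taking products, sublattices and homomorphic images, then $d\le\log W$.*
3. *If $\mathcal L$ is modular, then $d\le\log(n+1)$.*

Part 2 rests on the known connection between Carathéodory numbers and Huhn's identities [9, 13]. For atomistic lattices, a bound as in part 3 appears in [17]. We include proofs for completeness.

*Proof.* By symmetry it suffices to treat $\kappa_\vee$. Call $Y$ an *irredundant cover* of $j$ if $j\le\bigvee Y$ and no proper subset of $Y$ has this property.

(1) Suppose $j\le\bigvee Y$. For each $x\in\mathtt{mgs}(\top,j)$, choose a member of $Y$ that is not below $x$. The join of the chosen members is below no such $x$, so it is above $j$.

(2) For $k\ge1$, a finite lattice has $\kappa_\vee\le k$ exactly when it satisfies Huhn's identity
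$$x\wedge\bigvee_{i=0}^k y_i=\bigvee_{i=0}^k\Bigl(x\wedge\bigvee_{h\ne i}y_h\Bigr).$$
Indeed, the right side is always below the left. If $\kappa_\vee\le k$, every join-irreducible below the left side is below one of the terms on the right.

Conversely, suppose the identity holds and $j\in J$ has an irredundant cover with more than $k$ members. Split the cover into $k+1$ nonempty parts with joins $y_0,\dots,y_k$, and take $x=j$. Then $j$ equals one of the terms on the right, contradicting irredundancy.

Distinct subsets of an irredundant cover have distinct joins. A lattice with at most $W$ elements therefore satisfies the identity for $k=\lfloor\log W\rfloor$. Products, sublattices and homomorphic images preserve identities.

(3) Let $y_1,\dots,y_k$ be an irredundant cover of $j$, and put $\hat y_i=\bigvee_{h\ne i}y_h$. For a nonempty $T\subseteq\{1,\dots,k\}$, let
$$y=\bigvee_{i\in T}y_i,\qquad z=\bigvee_{i\notin T}y_i,\qquad e=y\wedge(j\vee z).$$
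Then $j\not\le z$, and modularity gives $e\vee z=j\vee z$. It also gives $[z,j\vee z]\cong[j\wedge z,j]$, so $j\vee z$ is join-irreducible in $[z,j\vee z]$. Writing $e$ as a join of members of $J$, we obtain $j_T\in J$ with $j_T\le e$ and $j_T\vee z=j\vee z$.

If $i\notin T$, then $j_T\le y\le\hat y_i$. If $i\in T$, then $j_T\not\le\hat y_i$, since otherwise $j\le j_T\vee z\le\hat y_i$. Thus $j_T$ determines $T$, and $2^k-1\le|J|$. ∎

Part 1 is a worst-case counterpart of the bounded branching assumed in [18]. It restricts only the branching on irreducible bounds, so ordinary examples may branch widely.

Part 2 makes $d$ constant on every finitely generated variety. It also covers conjunctive languages over arbitrary lattice taxonomies $L_1,\dots,L_k$, with any dependencies between attributes that are preserved by coordinatewise $\vee$ and $\wedge$. Such a language is a sublattice $\mathcal L$ of $\prod_iL_i$.

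If this sublattice is given by generators, its irreducible elements can be found in polynomial time. For a value $v$ occurring in coordinate $i$, let $\beta_i(v)$ be the least element of $\mathcal L$ whose $i$th coordinate is at least $v$. Every $x\in\mathcal L$ equals $\bigvee_i\beta_i(x_i)$, so these elements include $J$. Coordinate $h$ of $\beta_i(v)$ can be read from the projection of $\mathcal L$ to $L_i\times L_h$, which is generated by the projected generators. The set $M$ is found dually. Theorem 9 thus gives output-quasi-polynomial time for all these languages, including the full products asked about in [1, 5].

We now show that both Carathéodory numbers are needed. The reduction modifies that of [1]. We represent each constraint by one point per variable, which keeps one Carathéodory number constant.

**Theorem 12.** *Consider listing $\mathcal G$ from negative examples in lattices with $\kappa_\vee\le3$, given by their $J\times M$ tables.*

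1. *There is no algorithm with time $2^{\operatorname{polylog}(n+N)}$, unless all of NP is solvable in quasi-polynomial time.*
2. *Under ETH, there is no algorithm with time $2^{o(d)+\operatorname{polylog}(n+N)}$.*
3. *Under ETH, there is no algorithm with time $f(d,N)\,n^{o(d/\log d)}$ for any computable $f$.*

*The same statements hold with $\kappa_\wedge\le3$ in place of $\kappa_\vee\le3$.*

*Proof.* Take a constraint satisfaction instance with variables $V$, a domain $D$ with $|D|\ge2$, and a nonempty set $E$ of constraints. Each $e\in E$ restricts two distinct variables to a relation $R_e\subseteq D^2$.

*Construction.* The ground set is the disjoint union of $V\times D$ and $V\times E$. We call the points of $\{i\}\times D$ the values of $i$. Define three kinds of subsets, called generators, by the points they omit.

- For $i\in V$, the set $b_i$ omits all values of $i$ and all of $\{i\}\times E$.
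- For $i\in V$ and $u\in D$, the set $c_{iu}$ omits all values of $i$ except $(i,u)$.
- For a constraint $e$ on $(i,i')$ and $(u,v)\in R_e$, the set $m_{euv}$ omits all of $V\times\{e\}$, and all values of $i$ and $i'$ except $(i,u)$ and $(i',v)$.

Let $\mathcal L$ consist of all intersections of generators, including the ground set, ordered by inclusion. Its join-irreducibles are among the closures of single points, and its meet-irreducibles are among the generators. Its table can therefore be computed in polynomial time. For each $e\in E$, take the closure $a_e$ of $V\times\{e\}$ as a negative example. Every $b_i$ is admissible.

*Correctness.* We claim that the instance is satisfiable exactly when some admissible element is contained in no $b_i$.

Given a solution $\sigma$, intersect the sets $m_{euv}$ that agree with it. The result omits all of $V\times E$ and contains every $(i,\sigma(i))$, as required.

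Conversely, let $x$ be admissible and contained in no $b_i$. For each $e$, some generator containing $x$ omits a point of $V\times\{e\}$, and this generator must be an $m_{euv}$. Hence $x$ omits all of $V\times E$. Since $x\not\subseteq b_i$, it contains a value $(i,\sigma(i))$ of each variable $i$. The generators $m_{euv}$ containing $x$ show that $\sigma$ satisfies every constraint.

*The bound $\kappa_\vee\le3$.* A point $w$ lies in the closure of a set $Z$ exactly when every generator omitting $w$ omits a point of $Z$. It suffices to show that at most three points of $Z$ then have the same property. We may assume $w\notin Z$.

Suppose $w$ is a value of $i$. The generators $c_{iu}$ force $Z$ to contain two distinct values of $i$. These two points suffice, because a generator omitting $w$ contains at most one value of $i$.

Suppose $w=(i,e)$. The generators omitting $w$ are $b_i$ and the sets $m_{euv}$. One point of $Z$ deals with $b_i$. If $Z$ meets $V\times\{e\}$, one more point deals with all the $m_{euv}$. If $Z$ contains two values of one variable of $e$, these two do so. In the remaining case, the sets $m_{euv}$ together omit at most two points of $Z$, and we take those.

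*The bound $\kappa_\wedge\le\max(|V|,|E|)+4$.* It suffices to consider a generator $m$ that contains the intersection of a family $Y$ of generators. The set $m$ omits at most $\max(|V|,|E|)$ points of $V\times E$. For each of them, choose a member of $Y$ that omits it. The set $m$ also omits values of at most two variables. A generator that omits some value of a variable omits all but at most one of its values. Two further members of $Y$ per variable therefore suffice.

*Consequences.* If the instance is unsatisfiable, then $\mathcal G\subseteq\{b_i\mid i\in V\}$ and $N\le|V|+|E|$. Otherwise $\mathcal G$ has a member that is not one of the $b_i$. We can thus decide satisfiability by running a listing algorithm for its time bound at $N=|V|+|E|$. The instance is unsatisfiable exactly when the algorithm halts in that time and outputs only sets $b_i$.

Part 1 follows from the NP-hardness of 3-colouring. For part 2, ETH excludes time $2^{o(|V|+|E|)}$ for 3-colouring [10]. For part 3, Marx [14] proved that ETH excludes time $f(k)\,\mathit{size}^{\,o(k/\log k)}$ for binary constraint satisfaction with $k$ constraints. After unused variables are removed, our instance has $d=O(k)$, and it has $N=O(k)$ when unsatisfiable.

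Finally, reverse the order and take the $b_i$ as negative examples. This exchanges $\kappa_\vee$ and $\kappa_\wedge$. By the correctness claim, the instance is unsatisfiable exactly when the new $\mathcal G$-set is contained in $\{a_e\mid e\in E\}$. The same arguments apply. ∎

## 8. Conclusion

In a finite lattice with given irreducible elements and polylogarithmic Carathéodory numbers in both directions, the version space of a set of examples can be computed in output-quasi-polynomial time. The search stores polylogarithmically many descriptions and uses only joins, meets and coverage tests. A bound in one direction alone does not suffice, unless NP has quasi-polynomial algorithms.

The algorithm is not incremental, and it does not cover the non-lattice or infinite languages to which ITVS can be applied. We also do not claim that the exponent $\log^5N$ is optimal. In particular, we do not know whether Theorem 7 holds in every lattice with the Boolean frequency bound $\Omega(1/\log N)$.
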